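# PairCount: Learning Misinformation Prevention against Random Attackers, with Nearly Matching Statistical Query Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

*How good a protector can be learned efficiently from past attackers and their protectors alone?* We study this question for an unknown triggering model on $n$ users, with attackers of size $s$ and protectors of size $k$. Performance is the expected number of saved users, relative to that of the demonstrated protectors, up to an arbitrarily small additive error.

For negatively correlated attackers and $k=s$, we give a polynomial-time learner with ratio $\Omega(\log\log n/\log n)$ on every graph and every triggering model. A budget larger by a factor $O_\epsilon(\log n/\log\log n)$ raises the ratio to $1-\epsilon$.

For uniformly random attackers with $k\le s\le n^{1-\gamma}$ and fixed $\gamma>0$, we determine the best worst-case ratio of polynomial statistical query learners up to polylogarithmic factors. It is $\sqrt{k/s}$ for continuous transmission times and $\max\{k/s,\sqrt{k/n}\}$ for arbitrary ones, and our learner attains both. When $k\ge\ln^2n$, the lower bound holds even though every demonstrated protector is exactly optimal. Finally, for uniform attackers with $s\le n/2$, quasi-polynomial time gives ratio $1-1/e-\epsilon$ at every budget.

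## 1 Introduction

Misinformation prevention (MP) answers the seed set of a rumor, the *attacker*, with the seed set of a competing cascade, the *protector* [2]. The classical algorithms need the diffusion model. Tong [1] proposed to learn the response directly from attacker-protector pairs. The resulting method, StratLearner, performs well in experiments where the attackers are uniformly random and the budget equals the attacker's size.

**The Missing Guarantee.** The analyses of StratLearner and its successors [1, 5, 6] show that sufficiently many random subgraphs span a good scoring function. The number required depends on a density ratio between the true model and the sampling distribution, which can be exponential or infinite. Apprenticeship learning [7, 8] needs few samples, but here it searches an exponentially large class. To our knowledge, no polynomial-time learner with a polylogarithmic loss was known for all triggering models, even under the experimental protocol of [1].

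**PairCount.** We give such a learner. It counts how often each node attacks, how often each node protects, and how often two nodes appear together in these roles. It never reads the graph. With $L=O(\log n/\log\log n)$, it has ratio $\Omega(1/L)$ under the protocol of [1]. With $O_\epsilon(Lk)$ seeds, it has ratio $1-\epsilon$ (Theorem 1).

**The Role of the Budget.** For smaller budgets, the attainable ratio decays at a definite rate. Let the attacker be uniform, with $k\le s\le n^{1-\gamma}$, and put

$$r=\begin{cases}\sqrt{k/s}&\text{for models with continuous transmission times},\\[2pt] \max\{k/s,\ \sqrt{k/n}\}&\text{for all triggering models}.\end{cases}\tag{1}$$

PairCount has ratio $\Omega(\min\{1/L,r\})$ (Theorem 2). No statistical query learner of polynomial complexity guarantees more than $r\cdot\operatorname{polylog}n$, whatever form its strategy takes (Theorem 3). Thus, in this model of computation and up to polylogarithmic factors, nothing improves on pair frequencies in the worst case. The barrier disappears in quasi-polynomial time (Theorem 4).

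## 2 Problem Setting

### 2.1 Model

We use the triggering model [3, 4] in the two-cascade form of [1]. Let $G=(V,E)$ be a directed graph with $|V|=n$. Independently, every node draws a *triggering set* of in-neighbors, and every edge draws a positive transmission time, or *delay*. The edges entering each node from its triggering set form a random weighted subgraph $g$.

A node follows the first cascade to reach it, and ties favor the misinformation. The expected number of nodes that $P$ saves from $M$ is

$$f(M,P)=\sum_{v\in V}\Pr_g\big[\operatorname{dis}_g(P,v)<\operatorname{dis}_g(M,v)<\infty\big].\tag{2}$$

This is the function written $f(M,P|\emptyset)$ in [1]. It is monotone and subadditive in $P$. Deleting $P\cap M$ from $P$ does not change (2), so we allow overlap. A model is *continuous* if no delay distribution has an atom. The Weibull delays of [1] are an example.

### 2.2 Learning Settings

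A *source* is a distribution of pairs $(M,P^*)$ with $|M|=s$ and $|P^*|\le k$, where $1\le k,s\le n$. A *strategy of budget $b$* is a randomized map $F$ from attackers to sets of at most $b$ nodes. Write

$$\mathrm{Val}^*=\mathbb E f(M,P^*),\qquad \mathrm{Val}(F)=\mathbb E f(M,F(M)).$$

**Problem 1.** Given independent pairs from the source, find a strategy for which $\mathrm{Val}(F)/\mathrm{Val}^*$ is large.

Our ratio compares expectations. It is not the mean of the per-attacker ratios defined in [1]. The positive results assume nothing about the quality of $P^*$.

**Definition 1.** Let $\rho_u=\Pr[u\in M]$. The attacker is *negatively correlated* if $\Pr[S\subseteq M]\le\prod_{u\in S}\rho_u$ for all $S\subseteq V$. It is *uniform* if all sets of size $s$ are equally likely.

Uniform attackers are negatively correlated. So are attackers whose members join independently, with arbitrary probabilities, once we condition on the size [10].

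**Definition 2** ([9]). A *statistical query (SQ) learner of complexity $T$* sees the source only through at most $T$ adaptive queries. A query is a function $\varphi(M,P)\in[-1,1]$, and the answer may be any number within $1/T$ of $\mathbb E\varphi(M,P^*)$. Computation is otherwise unrestricted.

## 3 PairCount

### 3.1 Parameterization

Let $x_p=\Pr[p\in P^*]$ and $y_{up}=\Pr[u\in M,\ p\in P^*]$. For a vector $z$ indexed by nodes, write $z(A)=\sum_{p\in A}z_p$. Let $L$ be the least real number with

$$L\ge e^2\quad\text{and}\quad L(\ln L-1)\ge\ln(en/k).$$

Then $L=O(\log n/\log\log n)$.

**Algorithm 1 (PairCount).** The parameters are $\epsilon,\delta\in(0,1)$. Put $\eta=\epsilon/(4n^3)$.

1. Compute the empirical frequencies $\tilde\rho,\tilde x,\tilde y$ from $\lceil20\eta^{-1}\ln(6n^2/\delta)\rceil$ pairs.
2. Set $\hat\rho_u=2\tilde\rho_u+\eta/2$, $\ \hat x_p=2\tilde x_p+\eta/2$, and $\hat y_{up}=\frac23\max\{0,\tilde y_{up}-\eta/4\}$.
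3. Set $W_{up}=\hat y_{up}/\hat\rho_u$ if this number exceeds $L\hat x_p$, and $W_{up}=0$ otherwise.
4. Given a new attacker $M$, compute
$$z^M_p=L\hat x_p+\sum_{u\in M}W_{up},\qquad \pi^M=\frac13\left(\frac{z^M}{z^M(V)}+\frac{\hat x}{\hat x(V)}+\frac{\hat\rho}{\hat\rho(V)}\right).$$
The strategy $F_b$ returns $b$ independent draws from $\pi^M$.

The three terms serve different purposes. If misinformation rarely reaches a user, it usually comes from a single attacking node, and the first term reproduces the response to that node. If it often reaches the user, nodes that are likely to attack are also well placed to arrive first, and the third term selects them. The second term covers users whom the demonstrations often save.

### 3.2 Guarantees

**Theorem 1.** *Let the attacker be negatively correlated. With probability at least $1-\delta$, the following holds for every graph, every triggering model, every integer $b\ge1$ and every $\alpha\in(0,1/4]$:*

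$$\mathrm{Val}(F_b)\ge(1-2\alpha)\left(1-\exp\Big(-\frac{\alpha b}{162\max\{Lk,s\}}\Big)\right)\mathrm{Val}^*-\epsilon.$$

*In particular:*

* *(a) $\mathrm{Val}(F_k)\ge\Omega(\min\{1/L,k/s\})\,\mathrm{Val}^*-\epsilon$.*
* *(b) $\mathrm{Val}(F_b)\ge(1-\epsilon)\mathrm{Val}^*-\epsilon$ whenever $b\ge648\max\{Lk,s\}\,\epsilon^{-1}\ln(2/\epsilon)$.*

For $k<s$, the second and third terms of $\pi^M$ complement each other.

**Theorem 2.** *Let the attacker be negatively correlated, with $k\le s$ and $\max_u\rho_u\le1/10$. With probability at least $1-\delta$,*

$$\mathrm{Val}(F_k)\ge\Omega(\min\{1/L,r\})\,\mathrm{Val}^*-\epsilon$$

*in each of the following cases:*

* *(a) The model is continuous and $r=\sqrt{k/s}$.*
* *(b) The attacker is uniform, the model is arbitrary, and $r=\max\{k/s,\sqrt{k/n}\}$.*

The implicit constants are absolute. PairCount runs in polynomial time, and it is an SQ learner of complexity $O(n^3/\epsilon)$.

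**Remark 1.** If $|M|$ is random, we train separately for each size. Sizes of probability below $\epsilon/n^2$ contribute at most $\epsilon$ in total, so polynomially many pairs suffice. Hence the ratio $\Omega(\log\log n/\log n)$ holds for the protocol of [1], in which $M$ is uniform given its size and $k=|M|$.

## 4 Limits of Efficient Learning

### 4.1 A Nearly Matching Lower Bound

**Theorem 3.** *Fix $\gamma\in(0,1)$ and let $n\ge n_0(\gamma)$. Let $1\le k\le s\le n^{1-\gamma}$, $b\ge k$ and $D\ge1$ be integers. Let $G$ be complete and the attacker uniform. Take either class of models in (1), with its value of $r$.*

*For every SQ learner of complexity $n^{\gamma D/3-1}$ that outputs a strategy $F$ of budget $b$, there are a model in the class, a source with $\mathrm{Val}^*>0$, and valid query answers such that*

$$\mathbb E\,\mathrm{Val}(F)\le\frac bk\,r\,(\ln n)^{33D}\,\mathrm{Val}^*.$$

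*If $k\ge\ln^2n$, then $P^*$ is always an optimal protector of budget $k$. Otherwise it is optimal with probability $1-o(1)$.*

For $b=k$ and constant $D$, this matches Theorem 2 up to polylogarithmic factors. The parameter $D$ may also grow. If $r\le n^{-c}$ for a constant $c>0$, then exceeding ratio $n^{-c/2}$ requires complexity $n^{\Omega(\log n/\log\log n)}$.

In the construction, a candidate protector is useful when one of its hidden blocks of nodes contains no attacker. Many protectors are optimal. The source chooses among them in a way that is independent of the hidden roles of any $D$ nodes, apart from a negligible event.

**Remark 2.** Ties affect the answer. For $s=\sqrt n$ and polylogarithmic $k$, the best ratio is $n^{-1/4+o(1)}$ for continuous models and $n^{-1/2+o(1)}$ in general.

### 4.2 Beyond Polynomial Time

**Theorem 4.** *Let the attacker be uniform with $s\le n/2$, and let $\epsilon\in(0,1/2)$. There is a learner using $n^{O(\epsilon^{-1}\log^2(n/\epsilon))}$ time and pairs whose strategy has budget $k$ and satisfies*

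$$\mathbb E\,\mathrm{Val}(F)\ge(1-1/e-\epsilon)\mathrm{Val}^*-\epsilon$$

*on every graph and every triggering model.*

**Remark 3.** Theorem 3 does not reflect a shortage of information. The events in (2) define at most $(n+1)^n$ functions of $(M,P)$. Therefore $O(n^3\epsilon^{-2}\log n)$ pairs estimate all their means to within $\epsilon/(2n)$ with high probability. For uniform attackers, an exponentially large linear program then finds a strategy that matches these estimates, and its value is at least $\mathrm{Val}^*-\epsilon$. This is the approach of [7].

## 5 Further Discussions and Related Work

**Learning from Solutions.** USCO-Solver [5] and Social-Inverse [6] extend StratLearner and prove generalization bounds. Their approximation results assert that good weights exist once the number of features exceeds a bound quadratic in a density ratio. Joshi et al. [8] obtain fast statistical rates for finite reward classes. Our bounds contain no density ratio, and they account for running time. The term $\sum_{u\in M,p\in P}W_{up}$ is a StratLearner score over single-edge subgraphs of the complete graph. We prove no guarantee for StratLearner's own training procedure.

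**Optimization from Samples.** Function values alone do not allow a constant approximation of maximum coverage [13]. Constant ratios become possible, under assumptions on the seed distribution, when covered sets or whole cascades are observed [14, 15]. Chen et al. [14] assume negative correlation and handle frequently covered elements by replaying a sampled seed set. The third term of $\pi^M$ adapts that idea. Our learner observes neither values nor cascades.

**Techniques.** Lemma 1 is an entropy bound in the spirit of Chang's inequality [16]. Dachman-Soled et al. [11] showed that the Tribes function is close to a resilient function, and used duality and hypercontractivity to study resilience and SQ hardness. Lemma 2 builds on these ideas. Our version has exact support constraints on a rare event, which are what make the demonstrations optimal. The hidden labels follow the pattern of planted constraint satisfaction [12]. Theorem 4 combines smoothing with the low-degree algorithm [17].

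**Open Questions.** Theorem 3 gives no restriction at $k=s$, where a constant ratio in polynomial time remains open. It also concerns SQ learners on a complete graph, with a source that chooses among tied optima. We do not prove hardness for arbitrary algorithms or for sparse graphs.

## Broader Impact

The results are theoretical. Their assumptions on the attacker need not hold for coordinated campaigns, so they should not be read as guarantees against such campaigns.

# Supplementary Material

## A Proofs

### A.1 Preliminaries

**Estimates.** Let $a$ be any of the at most $3n^2$ probabilities $\rho_u,x_p,y_{up}$. With $N$ pairs, Bernstein's inequality gives

$$\Pr\big[|\tilde a-a|>a/2+\eta/4\big]\le2e^{-N\eta/20}.$$

So with probability at least $1-\delta$ no such deviation occurs, and we assume this in A.1–A.3. SQ answers of tolerance $\eta/4$, clipped at zero, satisfy the same condition. It follows that

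$$\rho_u\le\hat\rho_u\le3\rho_u+\eta,\qquad x_p\le\hat x_p\le3x_p+\eta,\qquad (y_{up}-\eta)/3\le\hat y_{up}\le y_{up}.$$

Hence $\hat x(V)\le4k$ and $\hat\rho(V)\le4s$, and for every $A\subseteq V$,

$$\pi^M(A)\ge\max\left\{\frac{z^M(A)}{3z^M(V)},\ \frac{x(A)}{12k},\ \frac{\rho(A)}{12s}\right\}.\tag{3}$$

Step 3, together with $\rho_u\ge(\hat\rho_u-\eta)/3$ and $\hat y_{up}\le\hat\rho_u$, gives

$$z^M_p\ge\frac{\hat y_{up}}{\hat\rho_u}\quad(u\in M),\qquad 9\rho_u\frac{\hat y_{up}}{\hat\rho_u}\ge3\hat y_{up}-3\eta\ge y_{up}-4\eta.\tag{4}$$

**Lemma 1.** *If $\rho_u>0$, then $\mathbb E[z^M(V)\mid u\in M]\le6Lk$.*

*Proof.* Fix $p$ with $x_p>0$. Let $C=\{w:W_{wp}>0\}$ and $\mu=\mathbb E[|M\cap C|\mid p\in P^*]$. Every $w\in C$ has $y_{wp}\ge L\rho_wx_p$, so $\mu\ge L\rho(C)$. Jensen's inequality and negative correlation give

$$x_pL^\mu\le\mathbb EL^{|M\cap C|}=\sum_{S\subseteq C}(L-1)^{|S|}\Pr[S\subseteq M]\le e^{L\rho(C)}\le e^\mu.$$

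Therefore

$$\sum_w\rho_wW_{wp}\le x_p\mu\le\frac{x_p\ln(1/x_p)}{\ln L-1}.$$

If $x_p=0$, all $W_{wp}$ vanish. Sum over $p$, using $t\ln(1/t)\le t\ln(n/k)+k/n$ and $x(V)\le k$. By the choice of $L$, we obtain $\sum_{w,p}\rho_wW_{wp}\le Lk$.

Also, $\sum_pW_{up}\le\sum_py_{up}/\rho_u\le k$, and $\Pr[w\in M\mid u\in M]\le\rho_w$ for $w\ne u$. The conditional expectation is thus at most $4Lk+k+Lk\le 6Lk$. ∎

**One user at a time.** Fix a subgraph $g$ and a node $v$. Write

$$d(\cdot)=\operatorname{dis}_g(\cdot,v),\qquad \tau=d(M),\qquad A(M)=\{u:d(u)<\tau\}.$$

A protector saves $v$ exactly when $\tau<\infty$ and it meets $A(M)$. Let $\sigma^*$ and $\sigma$ be the probabilities that the source and the learned strategy save $v$. By (2), an inequality between these probabilities can be averaged over $g$ and summed over $v$.

Let $h(t)=1-e^{-t}$. Given $M$, the set $F_b(M)$ meets $A$ with probability at least $h(b\,\pi^M(A))$. By concavity and monotonicity,

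$$h(ct)\ge h(c)\min\{1,t\}\qquad(c,t\ge0).\tag{5}$$

Negative correlation gives $\mathbb E|M\cap B|^2\le\rho(B)+\rho(B)^2$. By Cauchy–Schwarz,

$$\Pr[M\cap B\ne\emptyset]\ge\frac{\rho(B)}{1+\rho(B)}.\tag{6}$$

### A.2 Proof of Theorem 1

Let $t^*$ be the least finite $t$ with $\rho(\{d\le t\})>\alpha$, or $\infty$ if there is none. Then $A^*=\{d<t^*\}$ satisfies $\rho(A^*)\le\alpha$.

Split $\sigma=\sigma_1+\sigma_2+\sigma_3$ according to whether $\tau<t^*$, $\ \tau=t^*<\infty$, or $t^*<\tau<\infty$. Split $\sigma^*$ in the same way. Put $c=\alpha b/(162\max\{Lk,s\})$.

**Case 1: $\tau<t^*$.** For $u\in A^*$, let

$$A_u=\{d<d(u)\},\qquad a_u=9\sum_{p\in A_u}\hat y_{up}/\hat\rho_u.$$

Condition on $u\in M$. Another node of $A^*$ lies in $M$ with probability at most $\alpha$. By Lemma 1, $z^M(V)>6Lk/\alpha$ with probability at most $\alpha$. If neither happens, then $A(M)=A_u$, and (3) and (4) give $\pi^M(A_u)\ge\alpha a_u/(162Lk)$.

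The events $M\cap A^*=\{u\}$ are disjoint. So by (5),

$$\sigma_1\ge(1-2\alpha)\,h\Big(\frac{\alpha b}{162Lk}\Big)\sum_{u\in A^*}\rho_u\min\{1,a_u\}.$$

By (4),

$$\rho_u\min\{1,a_u\}\ge\min\Big\{\rho_u,\sum_{p\in A_u}y_{up}\Big\}-4\eta n\ge\Pr[u\in M,\ P^*\cap A_u\ne\emptyset]-4\eta n.$$

The events on the right cover the event counted by $\sigma_1^*$. Therefore

$$\sigma_1\ge(1-2\alpha)\,h\Big(\frac{\alpha b}{162Lk}\Big)\sigma_1^*-\frac\epsilon n.\tag{7}$$

**Case 2: $\tau=t^*<\infty$.** Here $A(M)=A^*$. Let $\beta=\Pr[\tau=t^*]$, so that $\sigma_2^*\le\min\{\beta,x(A^*)\}$.

If $\rho(A^*)\ge\alpha/2$, then (3) gives $\sigma_2\ge\beta\,h(\alpha b/(24s))\ge h(c)\sigma_2^*$.

Otherwise, (6) gives $\beta\ge\alpha/(1+\alpha)-\alpha/2\ge\alpha/4$. By (3) and (5),

$$\sigma_2\ge\beta\,h\Big(\frac{b\,x(A^*)}{12k}\Big)\ge h\Big(\frac{b\beta}{12k}\Big)\min\{\beta,x(A^*)\}\ge h(c)\sigma_2^*.$$

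**Case 3: $t^*<\tau<\infty$.** Here $\rho(A(M))>\alpha$. For every such $M$, the strategy saves $v$ with probability at least $h(\alpha b/(12s))$. Hence $\sigma_3\ge h(c)\sigma_3^*$.

Adding the three cases gives $\sigma\ge(1-2\alpha)h(c)\sigma^*-\epsilon/n$, which proves the main inequality. Take $\alpha=1/4$ for (a) and $\alpha=\epsilon/4$ for (b). ∎

### A.3 Proof of Theorem 2

Take $b=k$ and $\alpha=1/4$. If $t^*=\infty$, then (7) gives $\sigma\ge\Omega(1/L)\sigma^*-\epsilon/n$.

Suppose $t^*<\infty$. By (6), $a:=\Pr[\tau<\infty]\ge1/5$. Let $(M',P')$ be an independent pair from the source. Put $\tau'=d(M')$ and $\omega=\Pr[\tau'<\tau<\infty]$.

Since $\min\{1,x(A)\}\ge\Pr[P'\cap A\ne\emptyset]$, (3) and (5) give

$$\sigma\ge h(1/12)\Pr[d(P')<\tau<\infty]\ge h(1/12)\,(\sigma^*)^2/2.$$

For the last step, both pairs save $v$ with probability $(\sigma^*)^2$, and by symmetry $\tau'\le\tau$ on at least half of that event.

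Similarly, $\min\{1,\rho(A)\}\ge\Pr[M'\cap A\ne\emptyset]$ gives

$$\sigma\ge h\big(k/(12s)\big)\,\omega.$$

The geometric mean of these two bounds is

$$\sigma\ge\Omega\big(\sqrt{\omega k/s}\big)\,\sigma^*.\tag{8}$$

(a) In a continuous model, distinct simple paths to $v$ almost surely have distinct lengths. So each finite value of $\tau$ identifies one node and has probability at most $1/10$. Hence $\omega\ge a(a-1/10)/2\ge1/100$, and (8) proves the claim.

(b) For a uniform attacker,

$$\omega\ge\Pr[v\in M']\,\Pr[0<\tau<\infty]\ge\frac{s}{10n}.$$

Thus (8) gives the term $\sqrt{k/n}$. Theorem 1(a) gives the term $k/s$. ∎

### A.4 Proof of Theorem 3

Let $\ell=\ln n$, $\ T=n^{\gamma D/3-1}$ and $q=\ell^8r$. All estimates below hold for large $n$, uniformly in $k,s,b,D$.

If $q>\ell^{-24D}$, then $r\ell^{33D}\ge2$. By subadditivity, the theorem then holds for any model with positive optimum and an optimal source. So assume $q\le\ell^{-24D}$. Since $q\ge1/n$, we have $D=O(\ell/\ln\ell)$ and $T\le e^{o(\ell^2)}$. Set

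$$\lambda=\ln\frac1q,\quad R=\lceil\ell^4\rceil,\quad K=\lceil\ell^{14D}\rceil,\quad\theta=\frac{Kq}{32},\quad k_0=\max\{k,\ell^2\},\quad m=\Big\lceil\frac{3k_0}{4\theta}\Big\rceil.$$

Using $r\ge k/s$ and $k_0\le\ell^2k$, we get

$$1\le\lambda\le\ell,\qquad Kq\le2\ell^{-10D},\qquad \ell^2\le m\le mK\le\frac{25k_0}q\le\frac{25s}{\ell^6}.\tag{9}$$

#### Step 1: A flag that is independent of any $D$ bits

**Lemma 2.** *Take $K$ disjoint groups of independent Bernoulli$(1/R)$ bits, each of size in $[R\lambda-R,R\lambda+R]$. Let $Z$ count the all-zero groups. There is a randomized function $Y\in\{0,1,2\}$ of the bits such that:*

* *(i) $Z=0$ implies $Y=0$, and $Z\ge2$ implies $Y=2$.*
* *(ii) Conditioned on the values of any set of at most $D$ bits, $Y$ has law $(1-2\theta,\theta,\theta)$.*

*Proof.* Group $j$ is all zero with some probability $q_j\in[q/8,8q]$. Hence $Q=\sum_jq_j\in[4\theta,256\theta]$.

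Let $\chi$ be a polynomial in the bits of degree at most $D$, with $\|\chi\|_2=1$. Hypercontractivity for bits of bias $1/R$ states that $\|\chi\|_4^4\le(9R)^D\|\chi\|_2^4$ [18, Ch. 10]. Hölder's inequality then gives

$$\|\chi\|_1\ge(9R)^{-D/2}\ge\ell^{-3D}.\tag{10}$$

Let $\chi^{(j)}$ be $\chi$ with group $j$ set to zero. Expand $\chi$ in the orthonormal basis of products of standardized bits. A standardized bit has absolute value at most one at zero. A group has at most $\ell^{6D}$ subsets of size at most $D$. So by Cauchy–Schwarz, zeroing a group multiplies the $L^2$ norm of any polynomial of degree at most $D$ by at most $H=\ell^{3D}$. Consequently,

$$\mathbb E[Z(Z-1)|\chi|]=\sum_{j\ne j'}q_jq_{j'}\big\|(\chi^{(j)})^{(j')}\big\|_1\le Q^2H^2.\tag{11}$$

Let $\chi_j$ be the sum of the basis terms of $\chi$ that involve group $j$. Then $\sum_j\|\chi_j\|_2^2\le D$, and $\chi^{(j)}-\chi=\chi_j^{(j)}-\chi_j$. Therefore

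$$\sum_jq_j\|\chi^{(j)}-\chi\|_1\le16qH\sqrt{KD}\le128QH\sqrt{D/K}.\tag{12}$$

Put $\Delta=128H\sqrt{D/K}+QH^2$. By (9),

$$\Delta\le144\sqrt D\,\ell^{-4D}\le\ell^{-3D}/258.$$

We have $\mathbb E[Z\chi]=\sum_jq_j\mathbb E\chi^{(j)}$, and likewise for $|\chi|$. Also $0\le Z-\mathbf 1_{Z=1}\le Z(Z-1)$. So (10)–(12) imply

$$\big|\mathbb E[\mathbf 1_{Z=1}\chi]-Q\,\mathbb E\chi\big|\le Q\Delta,\qquad \mathbb E[\mathbf 1_{Z=1}|\chi|]\ge Q(\|\chi\|_1-\Delta)\ge257Q\Delta.\tag{13}$$

For $t\in\{1,2\}$, define the linear functional

$$\Lambda_t(\chi)=\theta\,\mathbb E\chi-\frac\theta Q\,\mathbb E[\mathbf 1_{Z=1}\chi]-(t-1)\,\mathbb E[\mathbf 1_{Z\ge2}\chi].$$

By (11), (13) and $Q\le256\theta$,

$$|\Lambda_t(\chi)|\le\theta\Delta+Q^2H^2\le257\theta\Delta\le\frac\theta Q\,\mathbb E[\mathbf 1_{Z=1}|\chi|].$$

By homogeneity, the inequality between the outer terms holds for every polynomial of degree at most $D$. The Hahn–Banach theorem extends $\Lambda_t$ from these polynomials to all functions with the same bound. Hence there is a function $c_t$, with $|c_t|\le\theta/Q$, such that $\Lambda_t(\chi)=\mathbb E[c_t\mathbf 1_{Z=1}\chi]$ whenever $\deg\chi\le D$. Define

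$$a_t=(t-1)\mathbf 1_{Z\ge2}+(\theta/Q+c_t)\mathbf 1_{Z=1}.$$

Since $\theta/Q\le1/4$, we have $a_1,a_2\ge0$ and $a_1+a_2\le1$. Let $Y=t$ with probability $a_t$, and $Y=0$ otherwise. Property (i) is immediate. Moreover, $\mathbb E[a_t\chi]=\theta\,\mathbb E\chi$ whenever $\deg\chi\le D$. Applying this to the indicator of an assignment to at most $D$ bits proves (ii). ∎

#### Step 2: The hidden model

Fix candidates $\Pi=\{p_1,\dots,p_m\}\subseteq V$, and let $U=V\setminus\Pi$. By (9), $|U|\ge n/2$. Each $u\in U$ independently receives a *label* with two independent parts:

* A *cell*. It equals each $(i,j)\in[m]\times[K]$ with probability $R\lambda/s$, and is blank otherwise. By (9), these probabilities sum to at most one.
* A Bernoulli$(1/R)$ *bit*.

The *block* $B_{ij}$ consists of the nodes with cell $(i,j)$ and bit one. In each nonempty block, choose a uniformly random *sink*. The labels and sinks form the *secret*, which defines the following model:

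* The sink of $B_{ij}$ is triggered by all other nodes. Its incoming edges have base delay $3$ from $B_{ij}$, $4$ from $p_i$, and $5$ from the remaining nodes.
* With probability $k/s$, the node $p_i$ is triggered by all other nodes. Otherwise its triggering set is empty.
* All other triggering sets are empty, and all other base delays are $5$.

In the *discrete* version, the delays are the base delays. In the *continuous* version, we add an independent uniform number from $(0,1)$ to each. Every edge is shorter than $6$, and every path of two or more edges has length at least $6$. So all finite distances between distinct nodes are attained by single edges.

Given $M$, call a block *clear* if it misses $M$. Let $Z_i$ count the clear blocks $B_{ij}$. By (9), we always have $|M\cap U|\ge s(1-1/(2\ell))$. Hence, for fixed $M$, a given block is clear with probability at most $2q$, and two given blocks are both clear with probability at most $4q^2$.

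**Lemma 3.** *Suppose all blocks are nonempty. Let $P\subseteq\Pi\setminus M$ consist of $k$ candidates with $Z_i\ge1$. Then $f(M,P)\ge k$. If $P$ also contains every $p_i\notin M$ with $Z_i\ge2$, then $P$ is optimal.*

*Proof.* Each chosen candidate saves the sink of one of its clear blocks, which proves the first claim.

By monotonicity, it suffices to compare $P$ with $k$-sets $P'$ disjoint from $M$. Let $\psi=0$ in the discrete version and $\psi=k/(k+s)$ in the continuous version. The contributions to $f(M,P')$ are as follows.

* If $B_{ij}$ is clear and $p_i\notin M$, its sink contributes $\psi+(1-\psi)\mathbf 1[P'\cap(B_{ij}\cup\{p_i\})\ne\emptyset]$.
* The sink of any other block $B_{ij}$ contributes at most $\mathbf 1[P'\cap B_{ij}\ne\emptyset]$.
* A candidate $p_i\notin M$ contributes $(k/s)\big(\psi+(1-\psi)\mathbf 1[p_i\in P']\big)$.

No other node contributes. Give $p_i$ the weight $(1-\psi)(Z_i+k/s)$, and give each node of $U$ the weight $1$. The blocks are disjoint, so $f(M,P')$ is at most the weight of $P'$ plus a term independent of $P'$. Equality holds when $P'\subseteq\Pi$. Since $(1-\psi)(1+k/s)\ge1$, the set $P$ has maximum weight. ∎

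#### Step 3: The source

Call $i$ *regular* if each cell $(i,j)$ contains between $R\lambda-R$ and $R\lambda+R$ attackers. For regular $i$, draw $Y_i$ by Lemma 2, taking as groups the bits of the attackers in these cells. For other $i$, draw $Y_i$ directly from $(1-2\theta,\theta,\theta)$. Use independent randomness for different $i$.

Let $P^\circ$ consist of the $k$ nodes of $\Pi\setminus M$ with the largest flags $Y_i$, with ties broken by index. If there are fewer than $k$ nodes, take them all.

Fix $M$. Condition on all the cells and on any set of at most $D$ bits. Different flags use disjoint bits, so by Lemma 2 they remain independent with law $(1-2\theta,\theta,\theta)$. Therefore

$$\text{for fixed }M,\ P^\circ\text{ is independent of the labels of any set of at most }D\text{ nodes.}\tag{14}$$

Call an outcome *good* if the following four conditions hold. Each fails with probability $e^{-\Omega(\ell^2)}$ over the secret, the attacker and the flags.

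1. *All blocks are nonempty.* The failure probability is at most $n\exp(-n^\gamma/2)$.
2. *Every $i$ is regular.* Given $M$, each cell count is binomial with mean in $[R\lambda-R/2,R\lambda]$. It deviates from its mean by more than $R/2$ with probability at most $2e^{-R/(12\ell)}$.
3. *$|M\cap\Pi|\le m/10$.* The failure probability is at most $2^m(s/n)^{m/10}$.
4. *In $\Pi\setminus M$, at least $k_0$ flags are nonzero and at most $k_0$ equal $2$.* Under condition 3, these counts are binomial with means at least $1.35k_0$ and at most $0.8k_0$, respectively. Chernoff's bound applies.

On a good outcome, Lemmas 2 and 3 give $f(M,P^\circ)\ge k$.

If $k\ge\ell^2$, then $k_0=k$. On a good outcome, $P^\circ$ contains every candidate outside $M$ with flag $2$, so it is optimal by Lemma 3. Define $P^*=P^\circ$ whenever $P^\circ$ is optimal, and let $P^*$ be any optimal protector otherwise.

If $k<\ell^2$, define $P^*=P^\circ$. On a good outcome it is optimal unless some $Z_i\ge2$. That event has probability at most $4mK^2q^2\le100k_0Kq=o(1)$.

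In both cases, $P^*=P^\circ$ on good outcomes. Call a secret *typical* if, conditioned on it, the outcome is good with probability at least $1-1/(4T+4)$. By Markov's inequality, the secret is typical with probability at least $1-n^{-3}$. Every typical secret has $\mathrm{Val}^*\ge k/2$.

#### Step 4: Answering queries without the secret

Fix a query $\varphi$. Let $\Phi_M$ be the expectation of $\varphi(M,P^\circ)$ over the flags, regarded as a function of the labels. Let $\Phi=\mathbb E_M\Phi_M$.

The labels are independent, so we may take the orthogonal Efron–Stein decomposition $\Phi_M=\sum_{S\subseteq U}\Phi_M^S$ [18, Ch. 8]. Since $\Phi_M$ depends only on the labels of attackers, $\Phi_M^S=0$ unless $S\subseteq M$. By (14), $\Phi_M^S=0$ also when $1\le|S|\le D$. Cauchy–Schwarz and $|\Phi_M|\le1$ yield

$$\operatorname{Var}\Phi=\sum_{|S|>D}\big\|\mathbb E_M\Phi_M^S\big\|_2^2\le\sum_{|S|>D}\Pr[S\subseteq M]\ \mathbb E_M\|\Phi_M^S\|_2^2\le(s/n)^{D+1}\le n^{-\gamma D}.$$

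Run the learner with every query answered by $\mathbb E\Phi$, which does not depend on the secret. The queries in this run and its output $F_0$ are independent of the secret. By Chebyshev's inequality, the probability that some query has $|\Phi-\mathbb E\Phi|>1/(2T)$ is at most $4T^3n^{-\gamma D}=4n^{-3}$. For a typical secret, replacing $P^\circ$ by $P^*$ changes an expectation by at most $1/(2T)$.

Let the actual oracle return $\mathbb E\Phi$ when that answer is valid, and the exact expectation otherwise. Then $F=F_0$ with probability at least $1-5n^{-3}$.

#### Step 5: The value of a strategy that ignores the secret

Fix $M$ and $w\notin M$. We bound $f(M,\{w\})$ on average over the secret.

Along an edge of base delay $5$, the node $w$ can save a user only in the continuous version. That user must be the sink of a clear block or a candidate with a nonempty triggering set, and is then saved with probability at most $1/(s+1)$. By (9), such edges contribute at most

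$$\frac{2q\,mK+mk/s}{s}\le\frac{51\ell^2k}s\le q.$$

The remaining contribution depends on $w$.

* If $w=p_i$, it comes from $p_i$ itself and its clear blocks. It is at most $k/s+2Kq\le q+2Kq$.
* If $w\in U$ in the continuous version, it is at most the probability that $w$ lies in a block. This equals $mK\lambda/s\le25\ell^3k/(qs)\le q$, because $q^2=\ell^{16}k/s$.
* If $w\in U$ in the discrete version, then $w$ must lie in a clear block or be a sink. The first event has probability at most $2q$. By symmetry, the second has probability at most $mK/|U|\le50\ell^2k/(qn)\le q$, because $q^2\ge\ell^{16}k/n$.

In every case the total is at most $3Kq$. By subadditivity and Step 4, the average of $\mathrm{Val}(F)$ over the secret and the learner's randomness is at most $3bKq+5n^{-2}\le4bKq$.

By Markov's inequality, the secret satisfies $\mathbb E\,\mathrm{Val}(F)\le8bKq$ with probability at least $1/2$. With probability $1-o(1)$, it is also typical and its source has the stated optimality property. Fix a secret with all these properties. Then

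$$\frac{\mathbb E\,\mathrm{Val}(F)}{\mathrm{Val}^*}\le16\,\frac bk\,Kq\le32\,\frac bk\,r\,\ell^{14D+8}\le\frac bk\,r\,\ell^{33D}.\qquad∎$$

### A.5 Proof of Theorem 4

**Smoothing.** Put $\Gamma=\ln(2n/\epsilon)$ and $\nu=\epsilon/(1+2\Gamma)$. Given $M$, keep each member independently with probability $1-\nu$, and let $M'$ be a uniform $s$-set containing the kept nodes. Given the kept nodes, $M$ and $M'$ are independent and identically distributed. So the pair is exchangeable.

Let $P'$ be drawn from the source conditioned on the attacker $M'$. Define

$$(\mathcal N\chi)(M)=\mathbb E[\chi(M')\mid M],\qquad X_p(M)=\Pr[p\in P^*\mid M],\qquad \zeta_p=\mathcal NX_p.$$

For every $M$, the vector $\zeta$ lies in $\mathcal C=\{z\ge0:z(V)\le k\}$. Consider the strategy that makes $k$ independent draws, each returning $p$ with probability $\zeta_p/k$ and nothing with the remaining probability.

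Fix $g$ and $v$ as in A.1, and let $\tau'=d(M')$. Since $\zeta(A)\ge\Pr[P'\cap A\ne\emptyset\mid M]$, (5) gives

$$\sigma\ge\mathbb E\big[\mathbf 1_{\tau<\infty}\,h(\zeta(A(M)))\big]\ge(1-1/e)\Pr[d(P')<\tau'<\infty,\ \tau=\tau'].\tag{15}$$

If $|A(M')|>\Gamma n/s$, then $M'$ misses the smallest of the nested sets $\{d<t\}$ that has more than $\Gamma n/s$ nodes. This has probability at most $e^{-\Gamma}=\epsilon/(2n)$.

Otherwise, condition on $(M',P')$ with $\tau'<\infty$, and generate $M$ from $M'$ by the same procedure. We have $\tau=\tau'$ if a fixed nearest attacker is kept and no node of $A(M')$ is added. This fails with probability at most

$$\nu+|A(M')|\frac{\nu s}{n-s}\le\nu(1+2\Gamma)=\epsilon.$$

Hence the middle expression in (15) is at least

$$(1-1/e-\epsilon)\sigma^*-\frac{\epsilon}{2n}.\tag{16}$$

**Learning $\zeta$.** We use the standard decomposition of functions on $s$-sets for $s\le n/2$ (see [19]). This space is an orthogonal sum $\mathcal H_0\oplus\dots\oplus\mathcal H_s$ of pairwise non-isomorphic irreducible representations of the symmetric group. The polynomials of degree at most $D$ in the membership indicators form $\bigoplus_{j\le D}\mathcal H_j$. For distinct nodes $a_1,b_1,\dots,a_j,b_j$, the space $\mathcal H_j$ contains

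$$\prod_{i\le j}\big(\mathbf 1_{a_i\in M}-\mathbf 1_{b_i\in M}\big).$$

The self-adjoint operator $\mathcal N$ commutes with permutations, so it acts on $\mathcal H_j$ as a scalar. To bound the scalar, apply $\mathcal N$ to the product above, at a set containing every $a_i$ and no $b_i$. If some $a_i$ is not kept, the conditional mean is zero by swapping $a_i$ and $b_i$. If all are kept, the product is $0$ or $1$. The scalar therefore lies in $[0,(1-\nu)^j]$.

Take

$$D=\lceil\nu^{-1}\ln(4n^2/\epsilon)\rceil=O(\epsilon^{-1}\log^2(n/\epsilon)).$$

The part of $\zeta_p$ above degree $D$ has norm at most $\epsilon/(4n^2)$.

Construct an orthonormal basis of the polynomials of degree at most $D$. It has $J\le(n+1)^D$ elements. For each element $\chi$, estimate the corresponding coefficient of $X_p$ by averaging $\mathbf 1_{p\in P^*}\chi(M)$ over $\lceil J(4n^2/\epsilon)^2\rceil$ pairs. Each summand has variance at most one. Apply $\mathcal N$ to the estimated polynomial. The result differs from $\zeta_p$ by at most $\epsilon/(2n^2)$ in root mean square, over the sample and $M$.

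Given $M$, project the vector of these estimates onto $\mathcal C$, and draw $k$ nodes from the result $\hat\zeta$ as above. Projection does not increase the Euclidean error, so $\mathbb E\sum_p|\hat\zeta_p-\zeta_p|\le\epsilon/(2n)$. Since $h$ is $1$-Lipschitz, the bound (16) decreases by at most $\epsilon/(2n)$ in expectation. Averaging over $g$ and summing over $v$ gives the stated value.

Inner products of monomials, and their images under $\mathcal N$, are explicit sums of binomial and hypergeometric probabilities. Training and prediction therefore take time polynomial in $(n+1)^D$ and $1/\epsilon$. ∎
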